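\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ctl}{\mathtt{0}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\tpsi}{\widetilde{\psi}}
\newcommand{\vMv}{v^{\top}Mv}

\title{Optimal Randomization for Always-On Experimentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimentation platforms now launch and retire treatments continuously, and they run all of them on the same users. Each new treatment needs a representative sample, but users taken from a running treatment are lost to it. We solve this design problem for the effects of sustained exposure under unrestricted carryover. In the \emph{reservoir design}, each unit holds a weighted random draw from the treatments launched since it last finished one. The rule uses no information about future launches or removals. For every schedule it nevertheless attains the large-panel minimax risk among all designs and estimators, including those that know the schedule in advance. The number of units that a schedule requires is the largest eigenvalue of its weighted overlap matrix, and the same eigenvalue determines the growth rates that valid e-values can attain against small effects. Our tests attain these rates and control the false discovery rate under data-dependent schedules. The constants are exact when each treatment has its own control. For staggered schedules, a common control saves at most half of the units.
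\end{abstract}

\section{Introduction}

When treatments are cheap to generate, the scarce resource in an experiment is its pool of units. The Always-On framework of Sandoval, Arbour, Feller, and Jordan \cite{always} lets treatments enter and leave a running experiment at data-dependent times. It gives valid tests, including for a panel of units that is used repeatedly, and it leaves open how the propensity scores should be chosen.

On a reused panel this choice determines what can be learned. The design in \cite{always} re-randomizes every unit whenever a treatment enters or leaves, which suits the one-step effect studied there. A decision to deploy usually rests on the effect of \emph{keeping} units on a treatment, and under repeated re-randomization almost no unit is kept. A common alternative is to leave running treatments alone and give each new treatment the units that others have released. Those units have atypical histories, so this confounds the new treatment with its predecessors. Every launch therefore forces a compromise between the new treatment, the running ones, and those not yet conceived.

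We show that one simple rule makes this compromise optimally for all schedules at once. Give each treatment $a$ a weight $v_a>0$. Let $M_{ab}=1$ if treatments $a$ and $b$ are ever active together, including when $a=b$, and let $M_{ab}=0$ otherwise. With $n$ units, outcomes in $[0,1]$, and a separate control for each treatment, we prove that
\begin{equation}\label{eq:headline}
\inf_{\text{designs, estimators}}\ \sup_{\text{outcome models}}\ \sum_a v_a^2\,\mathrm{MSE}_a=\frac{\vMv+o(1)}{n}.
\end{equation}
When all treatments run together, $\vMv=(\sum_av_a)^2$ is the value of Neyman allocation \cite{neyman}. In general only the overlapping pairs remain. With equal weights the optimal rule is: \emph{at the $j$th launch since a unit last finished a treatment, move it to the new treatment with probability $1/j$.}

Equation \eqref{eq:headline} gives the capacity of a platform. To estimate each effect as precisely as a stand-alone experiment on $m_a$ units would, the panel size must asymptotically be the largest eigenvalue of $(\sqrt{m_am_b}\,M_{ab})$. A steady stream with $K$ concurrent treatments thus needs the units of $2K-1$ experiments, although only $K$ are running at any time.

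Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:design} gives the setting, the design, and its tests. Section~\ref{sec:optimal} states the optimality theorems for estimation and for testing. Section~\ref{sec:further} treats a common control and the amount of re-randomization that is needed. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Always-On experiments and adaptive allocation.}
The test supermartingales of \cite{always} are growth-rate optimal among betting strategies for a given design and estimator. Our comparisons range over the design and the statistic as well, for a different estimand. Bandit methods for testing \cite{jamieson,lin,multi} choose which arm to sample next. In those models, sampling one arm does not spoil an observation in progress on another. For multiplicity we follow \cite{always} and use e-LOND \cite{xu}, with the error criterion of \cite{fischer}.

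\paragraph{Reuse of units.}
Large platforms divide users among mutually exclusive experiments \cite{tang}. Carryover in recycled groups of users is a documented problem \cite{kohavi}, and Schultzberg et al.\ \cite{bucket} study the dependence that such recycling creates. Wan et al.\ \cite{wan} study re-enrollment in master protocol trials. Our estimands concern the panel itself. Generalizing from a reused panel to a population is the separate subject of adaptive data analysis \cite{dwork,gribelyuk}.

\paragraph{Optimal designs under carryover and interference.}
Optimal designs are known for switchback experiments \cite{switchback}, habituation effects \cite{basse}, and staggered rollouts \cite{xiong}, in each case for treatments fixed in advance. The closest precedent for our eigenvalue formula is the Conflict Graph Design of Kandiros et al.\ \cite{conflict} for network experiments. Its variance is bounded by a constant multiple of $\lambda/n$, where $\lambda$ is the top eigenvalue of a graph of incompatible exposures. In our problem the eigenvalue is also a lower bound, with the same constant. We know of no earlier optimal design for general overlapping windows.

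\paragraph{Tools.}
Weighted reservoir sampling is a classical way to sample from a stream \cite{chao,vitter}. We run one reservoir per unit and empty it when the unit finishes a treatment. We also use sequential inverse propensity weighting \cite{robins}, an exponential inequality of Delyon \cite{delyon}, and the van Trees inequality \cite{gill}. Inverse propensities govern our lower bounds as they do Hahn's efficiency bound \cite{hahn}. The new ingredient is a deterministic inequality that every assignment path satisfies (Lemma~\ref{lem:path}).

\section{Always-On experimentation with sustained exposure}\label{sec:design}

A panel of $n$ units is followed over periods $t=1,\dots,T$. Treatments are numbered $a=1,\dots,N$ in order of launch, with ties broken arbitrarily. Treatment $a$ is active on a window $I_a=\{s_a,\dots,e_a\}\subseteq\{1,\dots,T\}$ and is compared with a control $\ctl_a$. We call this comparison \emph{trial $a$}.

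In period $t$, unit $i$ receives one experience $Z_{i,t}$, which is an active treatment, the control of an active treatment, or a default. It then yields an outcome $Y_{i,t}$. Write $\cF_t$ for the history through period $t$. A \emph{design} is any rule, possibly randomized, that chooses $(Z_{i,t})_{i\le n}$ jointly from the past.

\begin{assumption}[Outcome model]\label{ass:outcomes}
For each unit $i$, period $t$, and path $\mathbf z$ of $t$ experiences, there is a law on $[0,1]$ with mean $\mu_{i,t}(\mathbf z)$. Given the past and the period-$t$ assignments, the outcomes $Y_{i,t}$ are independent across units and follow the laws indexed by $(i,t,Z_{i,1:t})$.
\end{assumption}

Point masses are allowed, so the assumption covers any fixed table of potential outcomes, and any random table after conditioning on it. It excludes interference between units. Heterogeneity, drift, and carryover are unrestricted.

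For $t\ge s_a$, the \emph{sustained effect} of $a$ is
\[
\psi_t(a):=\frac1n\sum_{i=1}^n\Big[\mu_{i,t}(Z_{i,1:s_a-1},a,\dots,a)-\mu_{i,t}(Z_{i,1:s_a-1},\ctl_a,\dots,\ctl_a)\Big],\qquad \psi(a):=\psi_{e_a}(a).
\]
It compares deploying $a$ with deploying $\ctl_a$ to the whole panel, as the panel stands at the launch. A path \emph{completes} trial $a$ if it is constantly $a$, or constantly $\ctl_a$, on $I_a$.

Each treatment has a weight $v_a>0$ that expresses how much its precision matters.

\begin{assumption}[Schedule]\label{ass:schedule}
The treatments launched in period $t$ and their weights are $\cF_{t-1}$-measurable. Removals at the end of period $t$ are $\cF_t$-measurable. The quantities $N$, $v_a$, and $1/v_a$ are bounded.
\end{assumption}

The bounds only ensure integrability and appear in no result. Both assumptions hold throughout. A schedule is \emph{fixed} if its treatments, windows, and weights are deterministic. Define
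\[
M_{ab}:=\Ind{I_a\cap I_b\ne\varnothing},\qquad d_a:=\sum_{b>a}M_{ab}v_b,\qquad \kappa_a:=\frac{(Mv)_a}{v_a}.
\]
Thus $d_a$ is the weight launched after $a$ while $a$ is active, and
\begin{equation}\label{eq:quadratic}
\vMv=\sum_av_a^2\kappa_a=\sum_a(v_a^2+2v_ad_a).
\end{equation}

\subsection{The reservoir design}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{The reservoir design.} Each unit $i$ starts on the default with a counter $c_i=0$. Units are randomized independently, and launches are processed in order.
\begin{enumerate}
\item \emph{When $a$ is launched:} set $c_i\leftarrow c_i+v_a$. With probability $v_a/c_i$, enroll the unit in trial $a$, withdrawing it from any other trial. A fair sign $\xi_{i,a}$ decides whether it receives $a$ (if $+1$) or $\ctl_a$ (if $-1$) for as long as it remains enrolled.
\item \emph{When $a$ is removed:} each unit enrolled in trial $a$ returns to the default and sets $c_i\leftarrow0$.
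\end{enumerate}
\end{minipage}}
\end{center}

While $a$ is active, let $w_{i,a}:=c_i/v_a$ if unit $i$ is enrolled in trial $a$, and $w_{i,a}:=0$ otherwise. Using the values current in period $t\in I_a$, we estimate $\psi_t(a)$ by
\[
\hpsi_t(a):=\frac1n\sum_{i=1}^nw_{i,a}\,\xi_{i,a}\,(2Y_{i,t}-1).
\]

\begin{proposition}\label{prop:mse}
For every fixed schedule, every outcome model, and every $t\in I_a$, the reservoir design satisfies
\[
\E\big[\hpsi_t(a)-\psi_t(a)\big]=0\qquad\text{and}\qquad\E\big(\hpsi_t(a)-\psi_t(a)\big)^2\le\kappa_a/n.
\]
\end{proposition}

\subsection{Testing by betting and multiple testing}

Let $\Delta^b_{i,a}$ be the change in $w_{i,a}$ at launch $b\ge a$, starting from zero. While $a$ is active, its conditional second moment is
\begin{equation}\label{eq:sigma}
\sigma^2_{i,a,a}=\frac{c_i+v_a}{v_a},\qquad \sigma^2_{i,a,b}=\frac{v_b}{v_a}\,w_{i,a}\quad(b>a),
\end{equation}
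with $c_i$ and $w_{i,a}$ evaluated just before the launch. To test whether $\psi_t(a)\le\delta$, choose a distribution $F_a$ on $[0,\infty)$ when $a$ is launched, and for $t\in I_a$ set
\begin{equation}\label{eq:wealth}
\begin{aligned}
V_{a,t}&:=\sum_{i=1}^n\ \sum_{b\ge a:\,s_b\le t}\frac{(\Delta^b_{i,a})^2+2\sigma^2_{i,a,b}}{3},\\
W_{a,t}&:=\int\exp\Big\{\lambda n\big(\hpsi_t(a)-\delta\big)-\frac{\lambda^2}{2}V_{a,t}\Big\}\,dF_a(\lambda).
\end{aligned}
\end{equation}

Different exposure lengths correspond to different hypotheses, so at launch we also choose $\omega_{a,u}\ge0$ with $\sum_{u\ge0}\omega_{a,u}\le1$. A trial with one planned read-out puts all of this mass on it. Fix $\gamma_a\ge0$ with $\sum_a\gamma_a\le1$, let $\cD_t$ be the discoveries through period $t$, and use the e-LOND level $\alpha_a:=\alpha\gamma_a(|\cD_{s_a-1}|+1)$. Declare $a$ a discovery at the first $t\in I_a$ with $\alpha_a\,\omega_{a,t-s_a}W_{a,t}\ge1$. The discovery is \emph{false} if $\psi_t(a)\le\delta$ at that $t$.

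\begin{proposition}\label{prop:fdr}
Under the reservoir design, for every outcome model and every schedule satisfying Assumption~\ref{ass:schedule},
\[
\E\left[\max_{t\le T}\frac{\#\{\text{false discoveries in }\cD_t\}}{|\cD_t|\vee1}\right]\le\alpha.
\]
In particular, the false discovery rate is at most $\alpha$ at every stopping time.
\end{proposition}

\section{Optimality of the Reservoir Design}\label{sec:optimal}

In this section the treatments, their controls, and the default are all distinct experiences. Until Section~\ref{sec:adaptive} the schedule is fixed. Competing designs may know the whole schedule, coordinate their units, and react to outcomes.

\subsection{The optimal propensity scores}

Any assignment path, however it was produced, defines a counter: add $v_a$ at each launch, and reset to zero at the end of each trial that the path completes. Let $c_a^-$ be its value just before launch $a$, and let $C_a$ indicate that the path completes trial $a$. Note that $c_a^-$ depends only on the path before period $s_a$. Put $D:=\max_a(v_a+d_a)$.

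\begin{lemma}[Path inequality]\label{lem:path}
Let $R\in(0,\infty]$ and $h_a:=\min\{c_a^-,R\}+v_a+d_a$. Every path satisfies
\[
\sum_a\big(2v_ah_a-C_ah_a^2\big)\ \ge\ \vMv-D^2\|v\|_1/R.
\]
\end{lemma}

Take $R=\infty$ and fix a unit. Let $p_a$ be its \emph{completion propensity}: the probability that it completes trial $a$, given its path before period $s_a$. Since $v_a^2/p_a\ge2v_ah_a-p_ah_a^2$ and $\E[p_ah_a^2]=\E[C_ah_a^2]$, the lemma leads to the following exact result.

\begin{theorem}\label{thm:propensity}
Under any design, every unit satisfies $\sum_av_a^2\,\E[1/p_a]\ge\vMv$. Equality requires $p_a=v_a/(c_a^-+v_a+d_a)$ almost surely for every $a$. The reservoir design attains equality.
\end{theorem}

The optimal propensities involve the future through $d_a$. The reservoir design realizes them without knowing $d_a$, because its successive probabilities of keeping a unit telescope.

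\subsection{Minimax risk and the size of the panel}

The same bound governs every estimator, biased or not. Define the minimax risk
\[
\cR_n(v):=\inf_{\text{design},\,\tpsi}\ \sup_{\text{outcome model}}\ \sum_av_a^2\,\E\big(\tpsi_a-\psi(a)\big)^2,
\]
where each $\tpsi_a$ may use all data through period $T$.

\begin{theorem}\label{thm:minimax}
For every fixed schedule, every $n$, and every $R\in(0,\infty)$,
\[
\sqrt{\big(\vMv-D^2\|v\|_1/R\big)_+}-\pi(R+D)\sqrt{N/n}\ \le\ \sqrt{n\,\cR_n(v)}\ \le\ \sqrt{\vMv},
\]
and the reservoir design achieves the upper bound. In particular, $n\cR_n(v)\to\vMv$ as $n\to\infty$.
\end{theorem}

The bound remains sharp for experiments that run indefinitely. Consider the \emph{steady schedule} $I_a=\{a,\dots,a+K-1\}$ with $N\ge K$ and unit weights. Here $D=K$ and $\vMv\ge NK$. For $n\ge K$, the choice $R=K(n/K)^{1/4}$ gives
\[
\sqrt{n\cR_n(v)/\vMv}\ \ge\ 1-8(K/n)^{1/4}\qquad\text{for every }N\ge K.
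\]

In the least favorable models, the effect of $a$ on a unit is proportional to that unit's $h_a$. This can be read as carryover. It can also arise with no carryover at all, if a generator that sees past assignments tailors each new trial to the units. The data and estimands then have the same joint law, so the lower bound applies to that setting too.

Now prescribe a precision for each trial. We measure it by the size $m_a>0$ of a stand-alone balanced experiment, whose worst-case mean squared error is $1/m_a$. Let
\begin{equation}\label{eq:Lambda}
\Lambda(m):=\lambda_{\max}\Big(\big(\sqrt{m_am_b}\,M_{ab}\big)_{a,b}\Big)=\sup_{v>0}\frac{\vMv}{\sum_av_a^2/m_a}.
\end{equation}

\begin{theorem}\label{thm:capacity}
Fix the windows and $m$. Let $n^\star(k)$ be the smallest panel size for which some design and estimators satisfy $\E(\tpsi_a-\psi(a))^2\le1/(km_a)$ for all $a$ and all outcome models. Then a reservoir design meets these targets with $\lceil k\Lambda(m)\rceil$ units, and
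\[
\lim_{k\to\infty}n^\star(k)/k=\Lambda(m).
\]
\end{theorem}

The weights that meet individual targets come from a Perron eigenvector, so they do depend on the schedule.

If histories were irrelevant and treatments were fixed in advance, recycling would be valid and the \emph{peak load} $\max_t\sum_{a:t\in I_a}m_a$ would suffice. The following examples compare it with $\Lambda$.

\paragraph{One batch.} If all windows coincide, then $\Lambda(m)=\sum_am_a$, the peak load.

\paragraph{A steady stream.} In the steady schedule with $m_a\equiv1$, the rows of $M$ sum to at most $2K-1$, with equality away from the ends. Hence $\Lambda\to2K-1$ as $N\to\infty$, while the peak load is $K$. For comparison, moving units with the best constant probability at each launch gives inverse propensities $K(1-1/K)^{1-K}\sim eK$. Re-randomizing every unit in every period makes them at least $K^K$.

\paragraph{One long trial.} If one trial spans $J$ consecutive short ones and $m_a\equiv1$, then $\Lambda=1+\sqrt J$. The peak load is $2$, so the gap can be arbitrarily large.

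\paragraph{Mixed durations.} Suppose each period launches one trial of each of finitely many types $j$, with window length $\ell_j$ and target $m_j$. Put $L_j:=\ell_j-\frac12$ and $S_p:=\sum_jm_jL_j^p$. Away from the ends of the schedule, a trial of type $j$ overlaps $L_j+L_{j'}$ trials of type $j'$. The weights $v_j=m_j(L_j+\sqrt{S_2/S_0})$ therefore give $m_a\kappa_a\le S_1+\sqrt{S_0S_2}$, with equality away from the ends. Hence $\Lambda\to S_1+\sqrt{S_0S_2}$ as the schedule lengthens.

\subsection{Growth-rate optimality}

We now ask how fast evidence can accumulate. Take $\delta=0$. Under the alternative $\mathsf Q_n$, outcomes are Bernoulli with mean $(1+\beta_a)/2$ on treatment $a$, mean $(1-\beta_a)/2$ on $\ctl_a$, and mean $1/2$ on the default, whatever the history. The effects $\beta_a=\beta_{a,n}>0$ are small but detectable: $\beta_a\to0$ and $n\beta_a^2\to\infty$. A trial with the whole panel to itself would gather log-evidence of about $n\beta_a^2/2$, and we measure growth as a fraction of this amount.

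\begin{definition}[Attainable growth rates]
Nonnegative statistics $W_1,\dots,W_N$ are \emph{valid} for a design if $\E[W_a\Ind{\psi(a)\le0}]\le1$ for all $a$ and all outcome models. A vector $g\in(0,\infty)^N$ is \emph{attainable} if some sequence of designs and valid statistics satisfies
\[
\mathsf Q_n\big(\log W_a\ge(g_a-\epsilon)\,n\beta_a^2/2\big)\to1\qquad\text{for all $a$ and all $\epsilon>0$.}
\]
\end{definition}

\begin{theorem}\label{thm:growth}
A vector $g$ is attainable if and only if $\Lambda(g)\le1$. Every such vector is attained by a reservoir design with the statistics $W_{a,e_a}$ from \eqref{eq:wealth}, where $F_a$ is the half-Cauchy distribution with scale $n^{-1/2}$.
\end{theorem}

The alternative here has no carryover. The limit comes only from the requirement that the tests remain valid if histories do matter.

\subsection{Data-dependent schedules}\label{sec:adaptive}

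When launches and removals respond to the data, $M$ and $v$ are random. The reservoir design still achieves the optimal value for the realized schedule, up to a lower-order term.

\begin{theorem}\label{thm:adaptive}
Let the schedule satisfy Assumption~\ref{ass:schedule}, and let each trial have a read-out period $t_a\ge s_a$ chosen at its launch. Under the reservoir design and any outcome model,
\[
n\,\E\sum_av_a^2\big(\hpsi_{t_a}(a)-\psi_{t_a}(a)\big)^2\Ind{t_a\le e_a}\ \le\ \bigg(\sqrt{\E[\vMv]}+4\sqrt{\tfrac1n\E\textstyle\sum_ad_a^2}\bigg)^2.
\]
\end{theorem}

With unit weights and at most $K$ launches during any trial, \eqref{eq:quadratic} bounds the right side by $(1+\sqrt{8K/n})^2\,\E[\vMv]$, however long the experiment runs.

\section{Common Controls and the Amount of Re-Randomization}\label{sec:further}

If all trials use the same control, as in \cite{always}, one unit can serve several trials at once. Propositions~\ref{prop:mse} and~\ref{prop:fdr} and Theorem~\ref{thm:adaptive} hold unchanged. The eigenvalue still determines the panel size up to a small factor.

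\begin{theorem}\label{thm:common}
Suppose all controls are the same experience, and define $n^\star(k)$ as in Theorem~\ref{thm:capacity}.
\begin{enumerate}
\item[(i)] For every schedule, $n^\star(k)\le\lceil k\Lambda(m)\rceil$ and $\liminf_kn^\star(k)/k\ge\Lambda(m)/4$.
\item[(ii)] If the schedule is \emph{staggered}, meaning that the $s_a$ are distinct and the $e_a$ are distinct, then $\liminf_kn^\star(k)/k\ge\Lambda(m)/2$.
\item[(iii)] Restrict to models in which the outcome law of a unit on control does not depend on its earlier path. Then (i) still holds, and in the steady schedule with $m_a\equiv1$,
\[
n^\star(k)\le\big\lceil\big(1+O(K^{-1/4})\big)(2K-1)k/4\big\rceil.
\]
\end{enumerate}
\end{theorem}

In a large single batch, sharing the control saves a factor close to four. Part (ii) shows that with staggered trials and unrestricted carryover it saves a factor of at most two. Part (iii) recovers the factor of four, and again gives a sharp constant for large $K$ and $N/K$, when only the treatments interact with history.

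Finally, one might hope to avoid withdrawing units from running trials. This is incompatible with the parametric rate.

\begin{proposition}\label{prop:moves}
Let the controls be distinct and the schedule fixed.
\begin{enumerate}
\item[(i)] Suppose $s_a<s_b\le e_a$, and a design moves at most $r$ units in expectation from trial $a$ to trial $b$ in period $s_b$. For any estimators, the worst case of $\E(\tpsi_a-\psi(a))^2+\E(\tpsi_b-\psi(b))^2$ is at least $\frac1{80}\big(n^2(r+1)\big)^{-1/3}$.
\item[(ii)] In the steady schedule with unit weights, the reservoir design enrolls each unit at most $(N/K+1)(1+\log K)$ times in expectation.
\end{enumerate}
\end{proposition}

Pure recycling has $r=0$ and so has risk at least of order $n^{-2/3}$. Risk of order $1/n$ requires moving a constant fraction of the panel. The reservoir design moves a unit at most about $1+\log K$ times per trial lifetime, compared with about $K$ times under full re-randomization.

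\section{Conclusion}

We determined how to randomize a reused panel among treatments that come and go, when the targets are the effects of sustained exposure. One counter per unit yields the optimal propensities for every schedule. The largest eigenvalue of the overlap matrix then gives both the required panel size and the attainable growth rates of valid tests.

Three questions remain. With a common control and unrestricted carryover, we have located the panel size for staggered schedules only between $\Lambda/2$ and $\Lambda$. Our growth-rate theorem concerns small effects, and large effects may favor another design. Lastly, a platform could let a new treatment wait for released units. This delays the decision and changes the estimand to the effect of a gradual rollout, and the best trade-off between delay and precision is open.

\appendix

\section{Proofs of the Main Results}

The upper bounds use Lemmas~\ref{lem:weights} and~\ref{lem:error}, and the lower bounds for estimation use Lemma~\ref{lem:bayes}. These are proved in Appendix~\ref{app:aux}.

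For the reservoir design, let $\cG_b$ be the history just before launch $b$ is processed, including $s_b$, $v_b$, and the other choices made at that launch. If there is no $b$th launch, $\cG_b$ is the whole history and all quantities indexed by trial $b$ are zero. Let $w^b_{i,a}$ be the value of $w_{i,a}$ just after launch $b\ge a$. When $a$ is removed we freeze this value before the counters are reset, and call it $w^{\mathrm{end}}_{i,a}$. From then on $\Delta^b_{i,a}=\sigma^2_{i,a,b}=0$.

A unit with counter zero is enrolled with probability one at the next launch, so a unit that is in no trial has counter zero. At all times, therefore,
\begin{equation}\label{eq:counter}
c_i=\sum_{a\text{ active}}v_aw_{i,a}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:mse}}

The trials active just before launch $a$ are those $b<a$ with $M_{ab}=1$. By Lemma~\ref{lem:weights}, each of their weights $w_{i,b}$ has mean one. By \eqref{eq:counter}, the counter just before launch $a$ thus has mean $\sum_{b<a}M_{ab}v_b$. Lemma~\ref{lem:weights} and \eqref{eq:sigma} give
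\begin{equation}\label{eq:kappa}
\E(w^{\mathrm{end}}_{i,a})^2=\sum_{b\ge a}\E\sigma^2_{i,a,b}=\frac{\sum_{b<a}M_{ab}v_b+v_a+d_a}{v_a}=\kappa_a.
\end{equation}
Lemma~\ref{lem:error} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:fdr}}

Fix $a$ and $u\ge0$, and put $t=s_a+u$ and $A_{a,u}:=\{t\le e_a,\ \psi_t(a)\le\delta\}$. On $A_{a,u}$, replacing $\delta$ by $\psi_t(a)$ in \eqref{eq:wealth} can only increase the integrand. Lemma~\ref{lem:error}(b) and Tonelli's theorem give
\begin{equation}\label{eq:evalue}
\E\big[W_{a,s_a+u}\mathbf 1_{A_{a,u}}\mid\cG_a\big]\le1.
\end{equation}
Whenever $a\in\cD_t$ we have $|\cD_t|\ge|\cD_{s_a-1}|+1$. The maximum false discovery proportion is therefore at most
\[
\sum_a\frac{\Ind{a\text{ is falsely discovered}}}{|\cD_{s_a-1}|+1}\le\alpha\sum_a\gamma_a\sum_{u\ge0}\omega_{a,u}W_{a,s_a+u}\mathbf 1_{A_{a,u}}.
\]
Take expectations and apply \eqref{eq:evalue}.\qed

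\subsection{Proof of Lemma~\ref{lem:path}}

Let $\Phi(c):=c^2-(c-R)_+^2$ for $c\ge0$. Then $\Phi(0)=0$ and $\Phi'(c)=2\min\{c,R\}$, which is nonnegative and $2$-Lipschitz. At launch $a$, the value of $\Phi$ at the counter increases by at most
\[
2v_a\min\{c_a^-,R\}+v_a^2=2v_ah_a-v_a^2-2v_ad_a.
\]
Suppose the path completes trial $a$. It then completes no other trial that overlaps $a$, so no reset occurs between launch $a$ and the removal of $a$. The counter at that removal is $c_a^-+v_a+d_a\ge h_a$, and the reset lowers $\Phi$ by at least $\Phi(h_a)$.

Since $\Phi$ starts at zero and stays nonnegative, its total decrease is at most its total increase. By \eqref{eq:quadratic},
\[
\sum_aC_a\big(h_a^2-(h_a-R)_+^2\big)\le\sum_a2v_ah_a-\vMv.
\]
Finally, $(h_a-R)_+\le D$. Each completed trial with $h_a>R$ discards a counter larger than $R$, and the discarded counters sum to at most $\|v\|_1$. So there are at most $\|v\|_1/R$ such trials.\qed

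\subsection{Proof of Theorem~\ref{thm:propensity}}

We may assume that every $p_a>0$ almost surely, since otherwise the sum is infinite. With $R=\infty$,
\[
\sum_a\E\frac{v_a^2}{p_a}=\sum_a\E\frac{(v_a-p_ah_a)^2}{p_a}+\E\sum_a(2v_ah_a-C_ah_a^2).
\]
Lemma~\ref{lem:path} gives the inequality and the condition for equality.

Under the reservoir design, the path's counter is the design's counter. The unit enters trial $a$ with probability $v_a/(c_a^-+v_a)$. With counter $c$, it survives a later launch $b$ with probability $c/(c+v_b)$. The product telescopes to $p_a=v_a/(c_a^-+v_a+d_a)$. Since $\E c_a^-=\sum_{b<a}M_{ab}v_b$, we get $\E[1/p_a]=\kappa_a$, and \eqref{eq:quadratic} gives equality.\qed

\subsection{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:capacity}}\label{app:capacity}

The upper bound in Theorem~\ref{thm:minimax} follows from Proposition~\ref{prop:mse} and \eqref{eq:quadratic}. For the lower bound, apply Lemma~\ref{lem:bayes} with $h_a^+=h_a^-=h_a$ from Lemma~\ref{lem:path} and $H=R+D$. Taking $R=n^{1/4}$ gives the limit.

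For Theorem~\ref{thm:capacity}, apply the Perron--Frobenius theorem to $\mathrm{diag}(m)M$ on each connected component of the overlap graph. This matrix is similar to the one in \eqref{eq:Lambda}, so we obtain $v>0$ with
\begin{equation}\label{eq:perron}
m_a\kappa_a\le\Lambda(m)\qquad\text{for all }a.
\end{equation}
By Proposition~\ref{prop:mse}, $n=\lceil k\Lambda(m)\rceil$ meets every target.

Conversely, fix any $v>0$ and let $n=n^\star(k)$. Then $\cR_n(v)\le k^{-1}\sum_av_a^2/m_a$. Use \eqref{eq:bayes} with $R=\infty$, $H=\|v\|_1$, and $\epsilon=1/2$. Since $\bar h_a\ge v_a$ and $q_a\le H^2$, it shows that $n\cR_n(v)$ is bounded away from zero uniformly in $n$. Hence $n^\star(k)\to\infty$. Theorem~\ref{thm:minimax} now gives
\[
\liminf_{k\to\infty}\frac{n^\star(k)}k\ge\frac{\vMv}{\sum_av_a^2/m_a}.
\]
Take the supremum over $v$.\qed

\subsection{Proof of Theorem~\ref{thm:growth}}

\begin{proof}[Proof of attainability]
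Suppose $\Lambda(g)\le1$. By \eqref{eq:perron}, choose $v$ with $g_a\le1/\kappa_a$ for all $a$. The statistics are valid by \eqref{eq:evalue}.

Under $\mathsf Q_n$, Proposition~\ref{prop:mse} gives $\hpsi_{e_a}(a)=\beta_a(1+o_P(1))$. The units contribute independent, identically distributed terms to $V_{a,e_a}$, with a law that does not depend on $n$ and with mean $\kappa_a$ by \eqref{eq:kappa}. Thus $V_{a,e_a}=n\kappa_a(1+o_P(1))$. Uniformly over $\lambda=(1+x)\beta_a/\kappa_a$ with $x\in[0,\epsilon]$, the exponent in \eqref{eq:wealth} equals
\[
\frac{n\beta_a^2}{2\kappa_a}\big(1-x^2+o_P(1)\big).
\]
For fixed $\epsilon$, this interval of $\lambda$ has $F_a$-mass of order $(n\beta_a^2)^{-1/2}$, whose logarithm is $o(n\beta_a^2)$. Since $\epsilon$ is arbitrary, $g$ is attained.
\end{proof}

\begin{proof}[Proof of the converse]
Suppose $g$ is attained. Fix $v>0$ and $0<\epsilon<\min_ag_a/2$. Let $h_{i,a}\in[v_a,\|v\|_1]$ and $C_{i,a}$ be the quantities of Lemma~\ref{lem:path} for unit $i$, with $R=\infty$. Put
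\[
\bar h_a:=\frac1n\sum_ih_{i,a},\qquad q_a:=\frac1n\sum_iC_{i,a}h_{i,a}^2.
\]
Choose a finite set $\Theta\subset(0,\infty)$ that meets $[1/x,(1+\epsilon)/x]$ for every $x\in[\min_av_a,\|v\|_1]$.

For each $a$ and $\theta\in\Theta$, let $\mathsf P_{a,\theta}$ agree with $\mathsf Q_n$ except in period $e_a$ on paths that complete trial $a$, where $\beta_a$ is replaced by $\beta_a(1-\theta h_{i,a})$. For large $n$ this is an outcome model, and its sustained effect is $\beta_a(1-\theta\bar h_a)$.

The design is the same under both models, so the log-likelihood ratio $L_{a,\theta}$ of $\mathsf Q_n$ to $\mathsf P_{a,\theta}$ is a sum over the units that complete trial $a$. Condition on the history through the assignments of period $e_a$. Under $\mathsf Q_n$ the terms are then independent, with means $\frac12\beta_a^2\theta^2h_{i,a}^2+O(\beta_a^3)$ and variances $O(\beta_a^2)$. By Chebyshev's inequality,
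\[
L_{a,\theta}=\tfrac12n\beta_a^2\big(\theta^2q_a+o_P(1)\big).
\]
Validity under $\mathsf P_{a,\theta}$ says that $\E_{\mathsf Q_n}[W_ae^{-L_{a,\theta}}\Ind{\theta\bar h_a\ge1}]\le1$. By Markov's inequality and a finite union bound, with $\mathsf Q_n$-probability tending to one,
\[
\log W_a\le\tfrac12n\beta_a^2(\theta^2q_a+\epsilon)\qquad\text{for all $a$ and all $\theta\in\Theta$ with }\theta\bar h_a\ge1.
\]
For large $n$ there is therefore a realization on which $g_a-2\epsilon\le(1+\epsilon)^2q_a/\bar h_a^2$ for every $a$. On it, averaging Lemma~\ref{lem:path} over the units gives
\[
(1+\epsilon)^2\sum_a\frac{v_a^2}{g_a-2\epsilon}\ge\sum_a\frac{v_a^2\bar h_a^2}{q_a}\ge\sum_a(2v_a\bar h_a-q_a)\ge\vMv.
\]
Let $\epsilon\to0$ and use \eqref{eq:Lambda}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Let $S:=n^{-1}\sum_i\sum_a(v_aw^{\mathrm{end}}_{i,a})^2$. By Lemma~\ref{lem:error}(a), the left side of the theorem is at most $\E S$.

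For one unit, $\sum_a(v_aw^{\mathrm{end}}_{i,a})^2$ is the sum of its squared counters at resets. All counters are zero after period $T$, so this equals the total increase of $c_i^2$, which is $v_b^2+2v_bc_i$ at launch $b$. Let $\bar w_a^b:=n^{-1}\sum_iw^b_{i,a}$ and $\eta_a:=\max_{b\ge a}|\bar w_a^b-1|$. By \eqref{eq:counter},
\[
S=\sum_bv_b^2+2\sum_{a<b}M_{ab}v_av_b\,\bar w_a^{\,b-1}\le\vMv+2\sum_av_ad_a\eta_a.
\]
By Lemma~\ref{lem:weights} and Doob's inequality, $\E[\eta_a^2\mid\cG_a]\le4n^{-2}\sum_i\E[(w^{\mathrm{end}}_{i,a})^2\mid\cG_a]$ whenever $a$ is launched. Hence $\E\sum_av_a^2\eta_a^2\le4\,\E S/n$. The Cauchy--Schwarz inequality gives
\[
\E S\le\E[\vMv]+4\sqrt{\tfrac1n\E\textstyle\sum_ad_a^2}\ \sqrt{\E S}.
\]
The claim follows because $y^2\le A+By$ with $A,B\ge0$ implies $y\le\sqrt A+B$.\qed

\subsection{Proof of Theorem~\ref{thm:common}}

Let $C_a^+$ and $C_a^-$ indicate that a path is constantly $a$, or constantly the control, on $I_a$. For the lower bounds it suffices to find bounded $h_a^\pm\ge0$, with $h_a^+\ge v_a/2$, that satisfy \eqref{eq:certificate} with $B=\vMv/4$ or $B=\vMv/2$. Lemma~\ref{lem:bayes} and the argument of Section~\ref{app:capacity} then apply.

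\paragraph{Part (i).} The upper bound is unchanged. For the lower bound, reset the path's counter only when $C_a^+=1$. The proof of Lemma~\ref{lem:path} with $R=\infty$ gives $\sum_a(2v_ah_a-C_a^+h_a^2)\ge\vMv$. Take $h_a^+=h_a/2$ and $h_a^-=0$.

\paragraph{Part (ii).} Call launch $a$ \emph{fresh} for a path if $s_a=1$ or the path is not on control in period $s_a-1$. Define a new counter. It increases by $v_a$ at a fresh launch and by $v_a/2$ at any other, and $x_a$ denotes its value just after launch $a$. It is reset at the end of trial $a$ if $C_a^+=1$, or if $C_a^-=1$ and $a$ is fresh. Set
\[
h_a^+:=x_a+d_a,\qquad h_a^-:=\begin{cases}x_a+d_a/2&\text{if $a$ is fresh,}\\ v_a/2&\text{otherwise.}\end{cases}
\]
These depend only on the path before $s_a$ and are at most $\|v\|_1$.

Two overlapping trials cannot both cause a reset. A completion under treatment excludes every overlapping completion. If two overlapping trials are both completed under control, the later one is not fresh, because the launch periods are distinct.

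If $C_a^+=1$, every later launch in $I_a$ is fresh, so the counter at the reset is $h_a^+$. If $C_a^-=1$ and $a$ is fresh, no later launch in $I_a$ is fresh, so the counter at the reset is $h_a^-$. Comparing the decreases and increases of the squared counter,
\[
\sum_aC_a^+(h_a^+)^2+\sum_{a\text{ fresh}}C_a^-(h_a^-)^2\le\sum_{a\text{ fresh}}(2v_ax_a-v_a^2)+\sum_{a\text{ not fresh}}\big(v_ax_a-v_a^2/4\big).
\]
Also $C_a^-(h_a^-)^2\le v_a^2/4$ when $a$ is not fresh. The left side of \eqref{eq:certificate} is therefore at least
\[
\sum_{a\text{ fresh}}\big(v_a^2+\tfrac32v_ad_a\big)+\sum_{a\text{ not fresh}}\big(\tfrac12v_a^2+v_ad_a\big)\ \ge\ \tfrac12\vMv.
\]

\paragraph{Part (iii).} In the models used for part (i), every control outcome is a fair coin, so that lower bound persists.

For the upper bound, cut time into blocks of $K$ periods and add one auxiliary trial of weight $\sqrt K$ on each block. Run the reservoir design with unit weights on the original trials and without signs: units in trial $a$ receive $a$, and units in an auxiliary trial receive the control. In the enlarged schedule, $\kappa_a\le2K-1+2\sqrt K$ for an original trial and $\kappa_j\le1+2\sqrt K$ for an auxiliary one.

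Estimate $\psi(a)$ by $n^{-1}\sum_i(w_{i,a}-w_{i,j})(Y_{i,e_a}-\frac12)$, where $j$ is the block containing $e_a$. The proof of Lemma~\ref{lem:error}(a) applies to each of the two averages, with scores $Y-\frac12\in[-\frac12,\frac12]$. They estimate the centered panel means under $a$ and under control, with mean squared errors at most $\kappa_a/(4n)$ and $\kappa_j/(4n)$. The control mean is the one in $\psi(a)$ because it does not depend on history. By Minkowski's inequality the total mean squared error is at most
\[
\frac{(\sqrt{\kappa_a}+\sqrt{\kappa_j})^2}{4n}\le\big(1+O(K^{-1/4})\big)\frac{2K-1}{4n},
\]
which proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:moves}}

\paragraph{Part (i).} Let $G$ be the number of units whose paths are constantly $a$, or constantly $\ctl_a$, from period $s_a$ to period $s_b-1$. Let $G'$ of them move to trial $b$ in period $s_b$, so that $\E G'\le r$.

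Apply \eqref{eq:bayes} with $H=1$ and $\epsilon=1/2$. Take $h_a^\pm=1$, let $h_b^\pm$ be the indicator of being one of the $G$ units, and set all other $h^\pm$ to zero. Then $\bar h_a=1$, $nq_a\le G$, $\bar h_b=G/n$, and $nq_b\le G'$. Since $4\pi^2<40$, the sum of the two Bayes risks is at least
\[
\frac1{40}\,\E\left[\frac1{G+1}+\frac{G^2}{n^2(G'+1)}\right].
\]
Put $y:=(n^2(G'+1))^{1/3}\ge1$. If $G\le y$, the first term is at least $1/(2y)$. Otherwise the second is at least $1/y$. Jensen's inequality gives the claim.

\paragraph{Part (ii).} Between resets, the counter runs through $1,\dots,J$ for some $J$, and the enrollment probability at value $j$ is $1/j$. The expected number of enrollments is thus the expected sum, over runs, of the harmonic numbers $\mathsf H_J$. The run lengths sum to $N$, and every run but the last has $J\ge K$. Since $\mathsf H_J/J$ is decreasing, the sum is at most $(N/K+1)\mathsf H_K$, and $\mathsf H_K\le1+\log K$.\qed

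\section{Auxiliary Results}\label{app:aux}

\subsection{Martingale structure of the reservoir design}

The statements below hold on the event that trial $a$ is launched.

\begin{lemma}\label{lem:weights}
Given $\cG_b$, the increments $(\Delta^b_{i,a})_{i\le n}$ are independent. Their mean is one if $b=a$ and zero if $b>a$, and their second moments are $\sigma^2_{i,a,b}$. Consequently, $\E[(w^{\mathrm{end}}_{i,a})^2\mid\cG_a]=\sum_{b\ge a}\E[\sigma^2_{i,a,b}\mid\cG_a]$.
\end{lemma}

\begin{proof}
Let $c$ be the unit's counter before the launch. At launch $a$, its weight becomes $(c+v_a)/v_a$ with probability $v_a/(c+v_a)$, and is zero otherwise.

At a later launch $b$ while $a$ is active, a zero weight stays zero. A weight $c/v_a$ becomes $(c+v_b)/v_a$ with probability $c/(c+v_b)$, and zero otherwise. The new weight has mean $c/v_a$ and variance $cv_b/v_a^2$, as in \eqref{eq:sigma}. The last claim is orthogonality of martingale increments.
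\end{proof}

\begin{lemma}\label{lem:error}
Let $t\ge s_a$ be $\cG_a$-measurable and let $\lambda\in\mathbb R$. Then
\begin{enumerate}
\item[(a)] $\E\big[(\hpsi_t(a)-\psi_t(a))^2\,\Ind{t\le e_a}\mid\cG_a\big]\le n^{-2}\sum_i\E\big[(w^{\mathrm{end}}_{i,a})^2\mid\cG_a\big]$;
\item[(b)] $\E\big[\exp\{\lambda n(\hpsi_t(a)-\psi_t(a))-\lambda^2V_{a,t}/2\}\,\Ind{t\le e_a}\mid\cG_a\big]\le1$.
\end{enumerate}
If $t\le e_a$ almost surely, then $\hpsi_t(a)-\psi_t(a)$ has conditional mean zero.
\end{lemma}

\begin{proof}
We may assume $t\le T$. Generate each outcome $Y_{i,t}$ as the quantile transform of a uniform variable $U_{i,t}$, and draw a sign $\xi_{i,a}$ for every unit. Take these variables and the enrollment coins to be mutually independent.

Let $X_i$ be the value that $\xi_{i,a}(2Y_{i,t}-1)$ would take if unit $i$ followed its realized path before $s_a$ and then stayed on the arm selected by $\xi_{i,a}$. It is determined by $\cG_a$, $\xi_{i,a}$, and $U_{i,t}$. Given $\cG_a$, the $X_i\in[-1,1]$ are independent of one another and of the enrollment coins of all launches $b\ge a$. Their conditional means $\tau_i$ average to $\psi_t(a)$.

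For $b>a$, enlarge $\cG_b$ by $X_1,\dots,X_n$. This does not change the conditional law of the coins at launch $b$. The event $\{s_b\le t\}$ is $\cG_b$-measurable, so by Lemma~\ref{lem:weights},
\[
\Sigma:=\sum_i(\Delta^a_{i,a}X_i-\tau_i)+\sum_{b>a}\Ind{s_b\le t}\sum_i\Delta^b_{i,a}X_i
\]
is a sum of martingale differences. On $\{t\le e_a\}$ it equals $n(\hpsi_t(a)-\psi_t(a))$, because a unit with nonzero weight has followed exactly the path that defines $X_i$. Within each launch the terms are conditionally independent across units, with variances at most $\sigma^2_{i,a,b}$. This proves (a) and the claim about the mean.

For (b) we use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$ \cite{delyon}. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Take $x=\lambda\Delta^b_{i,a}X_i$ and use $X_i^2\le1$:
\[
\E\Big[e^{\lambda\Delta^b_{i,a}X_i-\lambda^2(\Delta^b_{i,a})^2/6}\ \Big|\ \cG_b\Big]\le\exp\Big\{\lambda\tau_i\Ind{b=a}+\lambda^2\sigma^2_{i,a,b}/3\Big\}.
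\]
Divide by the right side, and multiply over the units and over the launches with $s_b\le t$. The result is a nonnegative supermartingale that starts at one. On $\{t\le e_a\}$ its final value is $\exp\{\lambda\Sigma-\lambda^2V_{a,t}/2\}$.
\end{proof}

\subsection{From path inequalities to lower bounds on the risk}

We use the van Trees inequality \cite{gill} in the following form. Let $\theta$ have density $\rho^{-1}\cos^2(\pi\theta/(2\rho))$ on $[-\rho,\rho]$. Suppose the data take finitely many values, with probabilities that are positive and smooth in $\theta$, and have Fisher information at most $\mathcal I$. Then every estimator, randomized or not, has $\E(\widetilde\theta-\theta)^2\ge(\mathcal I+\pi^2/\rho^2)^{-1}$.

\begin{lemma}\label{lem:bayes}
Fix a schedule. Let $h_a^+,h_a^-\in[0,H]$ be functions of a path before period $s_a$. Let $C_a^+$ and $C_a^-$ indicate that the path is constantly $a$, or constantly $\ctl_a$, on $I_a$. Assume that the controls are distinct, or that the $e_a$ are distinct, or that every $h_a^-$ is zero. Put
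\[
\bar h_a:=\frac1n\sum_i\frac{h_{i,a}^++h_{i,a}^-}2,\qquad q_a:=\frac1n\sum_i\Big(C_{i,a}^+(h_{i,a}^+)^2+C_{i,a}^-(h_{i,a}^-)^2\Big).
\]
For each $\epsilon\in(0,1)$ there is a prior on outcome models under which every design and estimator satisfy, for all $a$,
\begin{equation}\label{eq:bayes}
\E\big(\tpsi_a-\psi(a)\big)^2\ge\E\left[\frac{\bar h_a^2}{nq_a/(1-\epsilon^2)+\pi^2H^2/\epsilon^2}\right].
\end{equation}
If in addition every path satisfies
\begin{equation}\label{eq:certificate}
\sum_a\Big(v_a(h_a^++h_a^-)-C_a^+(h_a^+)^2-C_a^-(h_a^-)^2\Big)\ge B>0,
\end{equation}
then $\sqrt{n\cR_n(v)}\ge\sqrt B-\pi H\sqrt{N/n}$.
\end{lemma}

\begin{proof}
Draw $\theta_1,\dots,\theta_N$ independently from the density above with $\rho=\epsilon/H$. Let the outcome of a path in period $t$ be Bernoulli with mean
\[
\frac12+\frac12\sum_{a:\,e_a=t}\theta_a\big(C_a^+h_a^+-C_a^-h_a^-\big).
\]
Under each of the three assumptions, on a path that completes trial $a$ only the term for $a$ can be nonzero in period $e_a$. So this is an outcome model, and $\psi(a)=\theta_a\bar h_a$.

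Condition on $(\theta_b)_{b\ne a}$ and on the history through the assignments of period $e_a$. This fixes $\bar h_a$ and $q_a$. It leaves the law of $\theta_a$ unchanged, since no earlier outcome depends on $\theta_a$. The period-$e_a$ outcomes of the units that complete trial $a$ are independent. A Bernoulli variable with mean $(1\pm\theta h)/2$ has information $h^2/(1-\theta^2h^2)$, so their total information is at most $nq_a/(1-\epsilon^2)$.

Given these outcomes, the law of all remaining data does not involve $\theta_a$. If $\bar h_a>0$, then $\tpsi_a/\bar h_a$ is thus a randomized estimator of $\theta_a$ based on these outcomes, and the van Trees inequality gives the conditional form of \eqref{eq:bayes}. If $\bar h_a=0$ the conditional bound is trivial.

For the second claim, put $\nu:=\pi^2H^2/(\epsilon^2n)$. By \eqref{eq:bayes}, the inequality $x^2/y\ge2x-y$, and the average of \eqref{eq:certificate} over the units,
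\[
n\sum_av_a^2\,\E\big(\tpsi_a-\psi(a)\big)^2\ge(1-\epsilon^2)\,\E\sum_a\frac{v_a^2\bar h_a^2}{q_a+\nu}\ge(1-\epsilon^2)(B-N\nu).
\]
The worst-case risk is at least this Bayes risk. Let $x:=\pi H\sqrt{N/(nB)}$. If $x\ge1$ there is nothing to prove. Otherwise the choice $\epsilon^2=x$ gives $n\cR_n(v)\ge B(1-x)^2$.
\end{proof}

\end{document}
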